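\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Smin}{\cS_{\min}}
\newcommand{\Smax}{\cS_{\max}}
\DeclareMathOperator{\capp}{cap}

\title{Monotone Learning in Discounted Stochastic Two-Player Games:\\ Impossibility and Near-Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine whether a learner for discounted turn-based zero-sum stochastic games can guarantee that more samples never make its strategy worse. Such games have the same sample complexity as Markov decision processes (MDPs), up to logarithms. We show that monotonicity separates them in two ways. First, MDPs admit a learner with polynomial sample complexity whose expected value is exactly nondecreasing in the sample size at every state. No consistent learner has this property for games, even when each player makes a single binary decision. Second, if the values of stationary strategies need only be nondecreasing with high probability, then games can be learned, but the optimal number of samples per state-action pair rises from $\widetilde\Theta((1-\gamma)^{-3}\epsilon^{-2})$ to $\widetilde\Theta((1-\gamma)^{-5}\epsilon^{-2})$. This lower bound holds even if the learner picks its own starting strategy after an arbitrarily long warm-up. MDPs with many actions do not pay this price.
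\end{abstract}

\section{Introduction}

In this paper we study how the quality of a learned strategy changes with the number of samples in discounted turn-based two-player zero-sum stochastic games, or \emph{games} for short. Write $\beta=(1-\gamma)^{-1}$ for the effective horizon. Sidford, Wang, Yang and Ye \cite{SWYY} showed that $\tO(\beta^3\epsilon^{-2})$ samples per state-action pair suffice to find an $\epsilon$-optimal strategy. This matches the lower bound for MDPs \cite{AMK}, so the opponent appears to carry no statistical cost.

Their proof is built on \emph{monotone value-strategy sequences}. Each strategy in such a sequence comes with a certified bound on its value, and the bounds improve at every state. The true values of the strategies need not improve. A new strategy can have a better certificate than its predecessor and still do worse. When the game is known, strategy iteration has no such defect: each strategy is at least as good as the last from every state \cite{HMZ}.

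There are two natural ways to ask for the same property from samples. One is that the \emph{expected} value never decreases as the sample grows. In classification this can always be arranged at little cost \cite{Bousquet}. The other is that, \emph{with high probability}, no update lowers the value, as in conservative policy iteration \cite{KL}. This leads to the following question:

\emph{Can the strategies themselves be made monotone, and does the equivalence between games and MDPs survive this requirement?}

We answer the question for both notions, and the equivalence fails for both. In expectation, monotone learning is possible for MDPs and impossible for games. With high probability it is possible for games, at a cost of a factor $\beta^2$ up to logarithms.

\subsection{The Model}

A game is a tuple $\cG=(\Smin,\Smax,\cA,P,r,\gamma)$ with finite state set $\cS=\Smin\sqcup\Smax$, finite action set $\cA$, rewards $r(s,a)\in[0,1]$ and discount $\gamma\in(0,1)$. The owner of the current state $s$ picks an action $a$, and the next state is drawn from $P(\cdot|s,a)$. The max-player maximizes the expected discounted reward and the min-player minimizes it. An MDP is a game with $\Smin=\emptyset$.

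We learn for the max-player; replacing $r$ by $1-r$ exchanges the roles. A \emph{strategy} $\pi$ assigns a distribution $\pi(s)$ over actions to each $s\in\Smax$. Thus strategies are stationary and may be randomized. The \emph{value} $v^\pi\in\mathbb{R}^\cS$ is the expected discounted reward against a best response, and $v^*=\max_\pi v^\pi$. We call $\pi$ \emph{$\epsilon$-optimal} if $v^\pi\ge v^*-\epsilon\one$. Inequalities between vectors are entrywise.

A \emph{learner} knows everything except $P$. It has a generative model, which returns an independent sample from $P(\cdot|s,a)$ for any requested pair. The learner may be randomized and may choose its requests adaptively. After $n$ samples it holds a strategy $\pi_n$. It is \emph{consistent} if $\EE v^{\pi_n}\to v^*$ on every game.

\begin{definition}[Monotone learners]
Fix a warm-up length $n_0$, which may depend on everything the learner knows.
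\begin{enumerate}
\item A learner is \emph{monotone in expectation} if, on every game, $\EE v^{\pi_{n+1}}\ge\EE v^{\pi_n}$ for all $n\ge n_0$.
\item A learner is \emph{$\delta$-monotone with rate $N(\cdot)$} if, on every game, the following both hold with probability at least $1-\delta$: $v^{\pi_{n+1}}\ge v^{\pi_n}$ for all $n\ge n_0$, and $\pi_n$ is $\epsilon$-optimal for all $\epsilon\in(0,1)$ and $n\ge N(\epsilon)$.
\end{enumerate}
\end{definition}

The learner is not given a baseline to beat. It competes only with its own earlier strategies, and it may use the warm-up to make these easy to improve.

\subsection{Our Results}

Our first two theorems concern monotonicity in expectation.

\begin{theorem}[Games have no monotone learner]\label{thm:imp}
For every $\gamma$ there is a family of games with five states, two actions and a state $s_0$, with the following property. Take any learner and any $n<n'$. If $\EE v^{\pi_{n'}}(s_0)\ge\EE v^{\pi_n}(s_0)$ on every game of the family, then equality holds on every game of the family. Consequently, for any warm-up length, no consistent learner for games is monotone in expectation.
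\end{theorem}

\begin{theorem}[MDPs have one]\label{thm:mdp}
There is a learner for MDPs that is monotone in expectation with no warm-up. For all $\epsilon\in(0,1)$ it satisfies $\EE v^{\pi_n}\ge v^*-\epsilon\one$ once $n\ge\tO(|\cS|^2(|\cA|+\beta)\beta^6\epsilon^{-2})$.
\end{theorem}

Both theorems are about exact monotonicity. The first also holds for history-dependent strategies, and for random sample sizes with exponential tails. In the second we do not claim that the dependence on $|\cS|$ and $\beta$ is optimal.

We next allow a small probability of failure.

\begin{theorem}[Upper bound]\label{thm:up}
There is a $\delta$-monotone learner for games with no warm-up and rate $\tO(|\cS||\cA|\beta^5\epsilon^{-2})$. It holds pure strategies, runs in time proportional to the number of samples, and uses space $O(|\cS||\cA|)$. On MDPs its rate is $\tO(|\cS|(|\cA|+\beta^2)\beta^3\epsilon^{-2})$.
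\end{theorem}

This bound is elementary given \cite{SWYY}. The main point is that for games it cannot be improved, and that tolerating small drops in value does not help.

\begin{theorem}[Lower bound]\label{thm:low}
There are absolute constants $c,C>0$ such that the following holds. Let $|\cA|\ge2$, $|\Smin|\le2^\beta$ and $\delta\le1/10$. Let $k\ge 1$ and $N\ge n_0\ge1$ be integers, and suppose that
\[
Ck\ln(2k)\le\min\{\beta,\,|\Smin|^{1/2},\,|\Smax|^{1/2}\},\qquad 0<\epsilon\le c\min\{1,\beta/\sqrt{n_0}\}.
\]
Suppose that on every game of these sizes, with probability at least $1-\delta$, a learner's strategy $\pi_N$ is $\epsilon$-optimal and satisfies $v^{\pi_N}\ge v^{\pi_{n_0}}-(\epsilon/k)\one$. Then
\[
N\ge c\,k^2\,|\Smin||\cA|\,\beta^3\epsilon^{-2}\ln(1/\delta).
\]
\end{theorem}

An $(\epsilon/k)$-optimal strategy meets both requirements. So when the opponent owns a constant fraction of the states, limiting the drop to $\epsilon/k$ costs as much as solving the game to accuracy $\epsilon/k$. In particular, a learner with the sample complexity of \cite{SWYY} must risk losing $\epsilon/\mathrm{polylog}$ at some state. Taking $k=\Theta(\beta/\ln\beta)$ gives the following.

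\begin{corollary}\label{cor:tight}
Let $|\cA|\ge 2$, $\delta\le1/10$, $|\Smin|=\Omega(|\cS|)$ and $|\Smin|,|\Smax|\ge\beta^2$. Let $\beta$ exceed $\log_2|\cS|$ and a large constant. Then, for any warm-up $n_0\ge1$ and all $\epsilon\le c\min\{1,\beta/\sqrt{n_0}\}$, the optimal rate of a $\delta$-monotone learner for games is $\widetilde\Theta(|\cS||\cA|\beta^5\epsilon^{-2})$.
\end{corollary}

For $|\cA|\ge\beta^2$, therefore, high-probability monotonicity costs only logarithms in MDPs and a factor $\widetilde\Theta(\beta^2)$ in games.

\subsection{Notations and Preliminaries}

\paragraph{Notation:} $\tO$ and $\widetilde\Theta$ hide factors polylogarithmic in $|\cS||\cA|\beta/(\epsilon\delta)$. For a vector $w$ let $Q[w](s,a)=r(s,a)+\gamma P(\cdot|s,a)^\top w$, and let $Q^\pi=Q[v^\pi]$. In an MDP, $P^\pi$ is the transition matrix under $\pi$.

\paragraph{Half Bellman Operator:} Let $\cH_\pi[w](s)$ be $\sum_a\pi(a|s)Q[w](s,a)$ for $s\in\Smax$ and $\min_aQ[w](s,a)$ for $s\in\Smin$. This operator is a monotone contraction with fixed point $v^\pi$. Hence $w\le\cH_\pi[w]$ implies $w\le v^\pi$.

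\paragraph{Monte Carlo Evaluation:} When both players' strategies are fixed, Hoeffding's inequality shows that $\tO(\beta^2/\zeta^2)$ trajectories of length $\tO(\beta)$ estimate one value or $Q$-value to within $\zeta$ with high probability.

\medskip
We use three published results.

\begin{fact}[{\cite[Theorem 1.1]{SWYY}}]\label{fact:solve}
For $\epsilon\in(0,1)$, one can find with probability $1-\delta$ a pure $\epsilon$-optimal strategy for each player, using $\tO(|\cS||\cA|\beta^3\epsilon^{-2})$ samples, time proportional to the number of samples, and space $O(|\cS||\cA|)$.
\end{fact}

\begin{fact}[Cycle popping \cite{Wilson,PW}]\label{fact:pop}
Consider a finite Markov chain on $X\cup\{\top,\bot\}$ that is almost surely absorbed in $\{\top,\bot\}$. Give each $x\in X$ an infinite stack of independent transitions out of $x$. While the top transitions contain a directed cycle, remove that cycle's transitions. This process ends almost surely, with the top transitions forming a forest rooted at $\{\top,\bot\}$. Neither the forest nor the number of transitions removed from each stack depends on the order of removal. The forest is independent of these numbers.
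\end{fact}

\begin{fact}[Change of measure, e.g.\ {\cite[Lemma 1]{KCG}}]\label{fact:kl}
Run a learner for $N$ samples on games that differ only in their kernels $P,P'$, and let $N_{s,a}$ count its requests of $(s,a)$. The KL divergence between the two laws of the run is $\sum_{s,a}\EE_P[N_{s,a}]\,\mathrm{KL}(P(\cdot|s,a)\|P'(\cdot|s,a))$. For every event $E$ of the run, this is at least $\Pr_P(E)\ln(1/\Pr_{P'}(E))-\ln2$.
\end{fact}

\subsection{Previous Work}

For MDPs with a generative model, the rate $|\cS||\cA|\beta^3\epsilon^{-2}$ was established in \cite{AMK,SWWYY}, and \cite{ZC} recently sharpened the logarithmic factors. For games it was obtained in \cite{SWYY} and extended to all accuracies in \cite{CY}. These results concern the final strategy. The monotonicity in \cite{SWWYY,SWYY} is that of the certified bounds.

Devroye, Gy\"orfi and Lugosi \cite{DGL} asked whether a consistent classifier can have monotone expected error. Pestov \cite{Pestov} constructed one, and Bousquet et al.\ \cite{Bousquet} showed how to make any classifier monotone. Mhammedi \cite{Mhammedi} treated high-probability monotonicity for bounded losses. Theorem~\ref{thm:imp} shows that no conversion like that of \cite{Bousquet} exists for games. Its mechanism is the classical one behind Lehmann's observation that a quadrant hypothesis has no nontrivial unbiased test \cite{Lehmann}.

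For one-step problems, rules whose expected payoff never decreases are known as absolutely expedient \cite{LT,BMS}, and such automata have been applied to ergodic Markov chains \cite{WN}. Theorem~\ref{thm:mdp} needs exact improvement at all states of a discounted MDP from a bounded number of samples. For this we use the fact that cycle popping can be interrupted without bias \cite{PW}. The convergence proof follows the usual analysis of greedy single-state switching \cite{Ye}.

Conservative and safe policy improvement \cite{KL,PGC,LTT,Sharma} compares a new policy with a given one in an MDP, typically from one start distribution and often up to a tolerance. Our upper bound uses the standard policy-switching argument \cite{CGC}. Our lower bound uses the hard-to-estimate self-loops of \cite{AMK}. We know of no earlier result on monotone learning in games, and no lower bound for a learner that chooses its own baseline.

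\section{Technique Overview}

\paragraph{The Opponent Creates a Corner:} After $n$ samples, the probability of playing an action is a polynomial in the unknown transition probabilities. If the learner faces one binary decision, monotonicity forces the change in this polynomial to have the sign of the action's advantage. When the action leads to a choice by the opponent, the advantage is positive exactly on a quadrant. No nonzero polynomial has that sign pattern.

\paragraph{Fair Moves in MDPs:} In an MDP, shifting probability at one state changes all values in the same direction, given by the sign of one advantage. We vote on that sign and step forward or backward accordingly. Two biases must be removed exactly. First, a truncated trajectory gives a biased estimate of the advantage, so it can favor the wrong sign near a tie. Cycle popping gives an estimate whose mean is a positive multiple of the advantage. Second, equal steps in opposite directions change the value by unequal amounts, because they change the chance of returning to the state. We accept each step with a probability that cancels this factor.

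\paragraph{A Ladder That Is Costly to Climb:} Consider about $k$ rungs at which the learner may stop or move up, where each move gains about $\epsilon/k$. A learner that currently stops everywhere must start climbing in order to become $\epsilon$-optimal. Just below the rung where it finally stops, its gain is only $\epsilon/k$. Let the stopping payoffs of even and odd rungs depend on two pools of opponent actions. To certify that small gain, the learner must check every action of a pool to accuracy $\epsilon/k$.

\paragraph{Hiding the Ladder from the Warm-Up:} A learner that saw the ladder would simply start by always moving. We therefore hide the ladder as a random path in a layered de Bruijn graph. The opponent may end the play at any edge, and tiny changes to its exit payoffs determine which edges mean ``stop''. These changes are invisible during the warm-up. Whatever strategy the learner picks then almost never passes a rung.

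\section{Monotone Learning Algorithms}

We first describe the learner for MDPs. Its basic tool samples absorption events exactly, within a fixed budget.

\begin{lemma}[The procedure \textsc{Label}]\label{lem:label}
Consider a chain on $X\cup\{\top,\bot\}$ with $|X|\le|\cS|$ that is absorbed with probability at least $1-\gamma$ in each step. There is a procedure that draws at most $\lceil2|\cS|\beta\rceil$ transitions and either fails or labels every $x\in X$ by $\top$ or $\bot$. It succeeds with some probability $z\ge1/2$. Conditioned on success, $x$ has label $\top$ with probability $\Pr_x(\text{absorption in }\top)$.
\end{lemma}

The states $\top$ and $\bot$ carry their own labels. Fix a strategy $\pi$ and a state $s$. We apply \textsc{Label} to two chains. In both, a transition from $x$ starts by drawing $a\sim\pi(x)$.
\begin{itemize}
\item \emph{Reward chain}, with $X=\cS$. With probability $\gamma$ move to a sample from $P(\cdot|x,a)$. Otherwise move to $\top$ with probability $r(x,a)$ and to $\bot$ with probability $1-r(x,a)$.
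\item \emph{Return chain}, with $X=\cS\setminus\{s\}$. With probability $\gamma$ move to a sample from $P(\cdot|x,a)$, reading $s$ as $\top$. Otherwise move to $\bot$.
\end{itemize}
A \emph{test transition with law $\mu$} is a fresh transition out of $s$ by the same rule, with $a\sim\mu$. For a distribution $u$ on $\cA$, let $\pi^{[t]}$ be $\pi$ with $\pi(s)$ replaced by $(1-t)\pi(s)+tu$.

\begin{algorithm}[ht]
\caption{\textsc{FairMove}$(\pi,s,u,t,h,m)$, for $h>0$, odd $m$, and valid strategies $\pi^{[t\pm h]}$}\label{alg:move}
\begin{enumerate}
\item \textbf{Vote.} Repeat the following $m$ times. Run \textsc{Label} on the reward chain. If it succeeds, make one test transition for each $\mu\in\{u,\pi(s)\}$, let $B_\mu$ indicate that the state reached has label $\top$, and set $Y=B_u-B_{\pi(s)}$. If it fails, set $Y=0$. Record $Y$ if $Y\neq0$, and a fair random sign otherwise.
\item Let $\xi\in\{-1,+1\}$ be the majority of the recorded signs.
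\item \textbf{Accept or reject.} Run \textsc{Label} on the return chain. If it succeeds, make a test transition with law $\pi^{[t+\xi h]}(s)$, and return $t+\xi h$ if the state reached has label $\bot$. In all other cases return $t$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Epoch $j$ of the learner for MDPs}\label{alg:epoch}
\textbf{Constants.} Let $\epsilon=2^{-j}$ and $\theta=\epsilon/(5\beta)$. Let $f_j$ be the largest power of two not exceeding $\epsilon/(8|\cA|\beta^2)$. Let $L=C_1\ln(2|\cS||\cA|\beta/\epsilon)$ for a large constant $C_1$. Let $m$ be the least odd integer above $8L\beta^2/\theta^2$, and let
\[
J=\lceil4|\cS|\beta\ln(2|\cS|\beta/\epsilon)\rceil,\qquad W=\lceil2\beta L\rceil\,(1+\log_2(1/f_j)).
\]
Let $u_a$ put mass $f_j$ on each action other than $a$, and the rest on $a$.

\textbf{Repeat} $J$ times, with $\pi$ the strategy held at the start of the round:
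\begin{enumerate}
\item Estimate $Q^\pi$ to within $\theta/4$ by Monte Carlo, with failure probability $e^{-L}$. This gives estimates $\hat\alpha$ of the advantages $\alpha(s,a)=\sum_b(u_a(b)-\pi(b|s))Q^\pi(s,b)$.
\item Choose $(s,a)$ maximizing $\hat\alpha$. If $\hat\alpha(s,a)<2\theta$, end the epoch.
\item Set $t=0$. Until $t=1/2$, and at most $W$ times, set $t\gets\textsc{FairMove}(\pi,s,u_a,t,\max\{t,f_j/2\},m)$ and hold $\pi^{[t]}$. If $t$ ever decreases, end the epoch.
\end{enumerate}
\end{algorithm}

\paragraph{The Full Algorithm for MDPs.} Start from the uniform strategy and run Algorithm~\ref{alg:epoch} for $j=1,2,\dots$. Pad every call of \textsc{FairMove}, and every epoch, with unused samples up to its worst-case length. The held strategy changes only with the last sample of a call.

\paragraph{The Full Algorithm for Games.} Start from any pure strategy. In stage $j=1,2,\dots$, let $\pi$ be the strategy held, and put $\theta=2^{-j-1}$ and $\zeta=(1-\gamma)\theta/2$. Compute a $\theta$-optimal pure strategy $\pi'$ by Fact~\ref{fact:solve}. Compute an estimate $\hat d$ of $d=v^{\pi'}-v^\pi$ with entrywise error at most $\zeta$. Switch to $\pi'$ at the states where $\hat d\ge\theta-\zeta$, and keep $\pi$ elsewhere.

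\section{Proof of Main Results}

\subsection{Games Have No Monotone Learner}

\begin{lemma}\label{lem:corner}
Let $F$ be real analytic on an open square centered at the origin. If $F(x,y)\min\{x,y\}\ge0$ on the square, then $F\equiv0$.
\end{lemma}
\begin{proof}
Suppose not. Near the origin write $F=x^iF_1(x,y)$, where $F_1$ is analytic and $F_1(0,\cdot)\not\equiv0$. The zeros of $F_1(0,\cdot)$ are isolated, so there are small $y_+>0>y_-$ with $F_1(0,y_\pm)\ne0$. For small $x\neq0$, the number $F(x,y_+)$ is nonzero and has the sign of $x$. Hence $i$ is odd. The number $F(x,y_-)$ is negative for both signs of $x$. Hence $i$ is even, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:imp}]
The states are $s_0,s_1,s_2,\top,\bot$, and the min-player owns only $s_1$. The states $\top,\bot$ are absorbing. The reward is $1$ at $\top$ and $0$ elsewhere. At $s_0$, action $b\in\{1,2\}$ leads to $s_b$. At $s_1$, action $b$ leads to $\top$ with probability $p_b$ and otherwise to $\bot$. At $s_2$, both actions lead to $\top$ or $\bot$ with equal probability. The family is indexed by $p\in(0,1)^2$.

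A strategy that plays action $1$ at $s_0$ with probability $x$ has value
\[
\gamma^2\beta\left[\tfrac12+x\left(\min\{p_1,p_2\}-\tfrac12\right)\right]
\]
at $s_0$, even if it is history-dependent. Let $q_n(p)=\EE_p[\pi_n(1|s_0)]$. Summing over the sequences of requests and answers gives
\begin{equation}\label{eq:series}
q_n(p)=\sum_\omega c_\omega\prod_{b=1}^2p_b^{i_b(\omega)}(1-p_b)^{j_b(\omega)}.
\end{equation}
Here $i_b,j_b$ count the two possible answers to $(s_1,b)$, and $c_\omega\ge0$ does not depend on $p$. So $q_n$ is a polynomial. The hypothesis says that $(q_{n'}-q_n)(\min\{p_1,p_2\}-\frac12)\ge0$. By Lemma~\ref{lem:corner}, $q_{n'}\equiv q_n$.

A learner that is monotone in expectation thus has $q_n\equiv q_{n_0}$ for all $n\ge n_0$. Consistency would require this polynomial to equal $1$ where $\min\{p_1,p_2\}>\frac12$ and $0$ where $\min\{p_1,p_2\}<\frac12$. This is impossible.
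\end{proof}

Suppose instead that each strategy is output after a random number $T$ of samples, and that for each $p$ we have $\EE_p(1+\rho)^T<\infty$ for some $\rho>0$. Then \eqref{eq:series} is a series. On the complex neighborhood of $p$ where $|z_b|<(1+\rho)p_b$ and $|1-z_b|<(1+\rho)(1-p_b)$, it is dominated by $\EE_p(1+\rho)^T$. So $q_n$ is real analytic, and the same proof applies.

\subsection{A Monotone Learner for MDPs}

\begin{proof}[Proof of Lemma~\ref{lem:label}]
Run the process of Fact~\ref{fact:pop}, drawing transitions as they reach the top. Fail if more than $\lceil2|\cS|\beta\rceil$ are needed. Otherwise label each state by its root. The number of draws is $|X|$ plus the number of removals, so success is independent of the forest.

Fix $x$. Since the order is irrelevant, we may first remove cycles as they are closed by a walk from $x$ along top transitions. This walk is a trajectory of the chain. Its loop erasure leads to a root and is never removed. So the root of $x$ is the absorption state of the walk. Moreover, the number of draws at $x$ equals the number of visits of the walk to $x$, which has mean at most $\beta$. The expected total is therefore at most $|\cS|\beta$, and Markov's inequality gives $z\ge1/2$.
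\end{proof}

\subsubsection{One Move}

Fix $\pi,s,u$. Let $g(x)=\EE_x\gamma^{\tau}$, where $\tau\ge0$ is the time of the first visit to $s$ under $\pi$. This does not depend on the action at $s$, and it is the probability that the return chain is absorbed in $\top$. Define
\[
\alpha=\sum_a(u(a)-\pi(a|s))Q^\pi(s,a),\qquad \kappa_t=1-\gamma\sum_a\pi^{[t]}(a|s)P(\cdot|s,a)^\top g.
\]
Then $\kappa_t$ is affine in $t$, and it lies in $[1-\gamma,1]$ whenever $\pi^{[t]}$ is a valid strategy.

\begin{lemma}\label{lem:line}
For valid strategies $\pi^{[t]}$ and $\pi^{[t']}$,
\[
v^{\pi^{[t]}}-v^\pi=\frac{t\alpha}{\kappa_t}\,g,\qquad v^{\pi^{[t']}}-v^{\pi^{[t]}}=\frac{(t'-t)\alpha\kappa_0}{\kappa_t\kappa_{t'}}\,g.
\]
\end{lemma}
\begin{proof}
Let $M=I-\gamma P^{\pi^{[t]}}$, and let $e_s$ be the indicator of $s$. The Bellman equations give $M(v^{\pi^{[t]}}-v^\pi)=t\alpha e_s$ and $Mg=\kappa_te_s$. Since $M$ is invertible, the first identity follows. For the second, subtract and use $t'\kappa_t-t\kappa_{t'}=(t'-t)\kappa_0$.
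\end{proof}

\begin{lemma}\label{lem:move}
Algorithm~\ref{alg:move} uses $O(m|\cS|\beta)$ samples, and its output $t'$ satisfies $\EE v^{\pi^{[t']}}\ge v^{\pi^{[t]}}$. Given $\xi$, the step is accepted with probability at least $1/(2\beta)$. If $\alpha\ge\theta>0$, then $\Pr(\xi=-1)\le\exp(-m\theta^2/(8\beta^2))$.
\end{lemma}
\begin{proof}
The sample count is immediate. The reward chain started at $x$ is absorbed in $\top$ with probability $(1-\gamma)v^\pi(x)$. By Lemma~\ref{lem:label}, conditioned on success, $\EE B_\mu=(1-\gamma)\sum_a\mu(a)Q^\pi(s,a)$. So the recorded signs are independent, each with mean $z(1-\gamma)\alpha$ for some $z\ge1/2$. The mean of a majority of an odd number of such signs has the sign of their common mean. Hence $\alpha\,\EE\xi\ge0$. Hoeffding's inequality gives the bound on $\Pr(\xi=-1)$.

Let $z'\ge1/2$ be the success probability of \textsc{Label} on the return chain. It does not depend on $\xi$. Given $\xi$, the step is accepted with probability exactly $z'\kappa_{t+\xi h}\ge1/(2\beta)$. By Lemma~\ref{lem:line},
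\[
\EE v^{\pi^{[t']}}-v^{\pi^{[t]}}
=\EE\left[z'\kappa_{t+\xi h}\cdot\frac{\xi h\alpha\kappa_0}{\kappa_t\kappa_{t+\xi h}}\right]g
=\frac{z'h\kappa_0}{\kappa_t}\,(\alpha\,\EE\xi)\,g\ \ge\ 0.\qedhere
\]
\end{proof}

\subsubsection{One Epoch}

Say that a strategy has \emph{floor} $f$ if it gives every action probability at least $f$.

\begin{lemma}\label{lem:epoch}
If epoch $j$ starts with floor $f_j$, then all its calls are valid and it always ends with floor $f_{j+1}=f_j/2$. With probability at least $1-\epsilon/(4\beta)$, its final strategy is $(5\epsilon/8)$-optimal, where $\epsilon=2^{-j}$.
\end{lemma}
\begin{proof}
Accepted forward steps take $t$ through $0,f_j/2,f_j,2f_j,\dots,1/2$. These strategies have floor $f_j$. A backward step leads to $t=0$ or to $t=-f_j/2$, which lowers each probability by at most $f_j/2$, and it ends the epoch. This proves the first claim.

Let $v^\circ$ be the optimal value among strategies with floor $f_j$. It is the optimal value of the MDP whose actions are the $u_a$. Replacing each optimal action $a$ by $u_a$ loses at most $|\cA|f_j\beta$ per step, so $v^*-v^\circ\le|\cA|f_j\beta^2\one\le(\epsilon/8)\one$. For $\pi$ with floor $f_j$, summing advantages along the play of an optimal strategy of that MDP gives
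\begin{equation}\label{eq:gap}
0\le v^\circ-v^\pi\le\beta\alpha_{\max}\one,\qquad\text{where }\alpha_{\max}=\max_{s,a}\alpha(s,a).
\end{equation}

Consider a round with accurate estimates, so that $|\hat\alpha-\alpha|\le\theta/2$. If Step 2 ends the epoch, then $\alpha_{\max}<5\theta/2$, and \eqref{eq:gap} gives $v^\circ-v^\pi\le(\epsilon/2)\one$. Otherwise the chosen pair has $\alpha\ge3\theta/2$ and $\alpha_{\max}\le\alpha+\theta\le2\alpha$. By Lemma~\ref{lem:move}, each vote is then negative with probability at most $e^{-L}$. Also, $\lceil2\beta L\rceil$ successive forward proposals are all rejected with probability at most $e^{-L}$. So, except with probability $2We^{-L}$, the round reaches $t=1/2$.

In that case Lemma~\ref{lem:line} shows that no value decreases. Since $g(s)=1$ and $\kappa_{1/2}\le1$, the value at $s$ increases by at least
\[
\frac\alpha2\ge\frac{\alpha_{\max}}4\ge\frac{\|v^\circ-v^\pi\|_1}{4|\cS|\beta}.
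\]
The gap $\|v^\circ-v^\pi\|_1$ starts at most $|\cS|\beta$, so after $J$ such rounds it is at most $\epsilon/2$. The total failure probability is at most $J(1+2W)e^{-L}$, which is at most $\epsilon/(4\beta)$ when $C_1$ is large.
\end{proof}

\subsubsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:mdp}]
The uniform strategy has floor $f_1$, so Lemma~\ref{lem:epoch} applies to every epoch. The arguments and the length of each call are determined when the call begins, and the call uses fresh randomness. Thus the event that a given call ends with sample $n+1$ is known at the start of that call. Conditioning there and applying Lemma~\ref{lem:move} gives $\EE v^{\pi_{n+1}}\ge\EE v^{\pi_n}$. This holds whether or not any estimate is accurate.

Epoch $j$ ends at a deterministic time. With $\epsilon=2^{-j}$, the expected error at each state is then at most $5\epsilon/8+\beta\cdot\epsilon/(4\beta)<\epsilon$. By monotonicity it remains so afterwards. The calls in the epoch use $O(JWm|\cS|\beta)=\tO(|\cS|^2\beta^7\epsilon^{-2})$ samples. The estimates use $\tO(J|\cS||\cA|\beta^3\theta^{-2})=\tO(|\cS|^2|\cA|\beta^6\epsilon^{-2})$ samples. Summing over epochs completes the proof.
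\end{proof}

\subsection{A $\delta$-Monotone Learner for Games}

\begin{lemma}\label{lem:stitch}
Let $\theta\ge0$, $d=v^{\pi'}-v^\pi$ and $U\subseteq\Smax$. Suppose $d\ge\gamma\theta$ on $U$ and $d\le\theta$ on $\Smax\setminus U$. If $\pi''$ follows $\pi'$ on $U$ and $\pi$ elsewhere, then $v^{\pi''}\ge\max\{v^\pi,v^{\pi'}-\theta\one\}$.
\end{lemma}
\begin{proof}
Call the right side $w$. By monotonicity, $\cH_{\pi''}[w]\ge v^{\pi'}-\gamma\theta\one$ on $U\cup\Smin$, and $\cH_{\pi''}[w]\ge v^\pi$ outside $U$. On $\Smin$ both bounds apply. On each of the other two sets, the hypothesis on $d$ makes the available bound at least $w$. So $\cH_{\pi''}[w]\ge w$, and hence $v^{\pi''}\ge w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Give stage $j$ failure probability $2^{-j}\delta$. To estimate $v^\pi$, fix the max-player to $\pi$ and use Fact~\ref{fact:solve} to find a $(\zeta/4)$-optimal response. Then evaluate the resulting pair to within $\zeta/4$ by Monte Carlo at every state. Doing the same for $\pi'$ gives $\hat d$ with error at most $\zeta$.

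The switched states have $d\ge\theta-2\zeta=\gamma\theta$, and the other states of $\Smax$ have $d<\theta$. By Lemma~\ref{lem:stitch}, the new strategy dominates $\pi$ and is $2^{-j}$-optimal. The stage uses $\tO(|\cS||\cA|\beta^3\zeta^{-2})=\tO(|\cS||\cA|\beta^54^j)$ samples. In an MDP no response is needed, and it uses $\tO(|\cS||\cA|\beta^3\theta^{-2}+|\cS|\beta^3\zeta^{-2})$ samples. Summing over stages gives the rates. The time and space bounds follow from Fact~\ref{fact:solve}.
\end{proof}

\subsection{The Lower Bound}

\subsubsection{The Hidden Ladder}

Put $\eta=2\epsilon/k$ and $R=k+1$. Let $\ell$ be the least positive integer with $2^\ell\ge40000R\ell$, and let $T=R\ell$. Then $\ell=O(\ln 2k)$ and $2^\ell=O(k\ln2k)$. For $C$ large we have $2T+2\le\beta$. We use throughout that $\gamma^i\ge1/4$ for $0\le i\le\beta$, which holds when $\beta\ge2$.

There are absorbing max-states $\top$ and $\bot$ with rewards $1$ and $0$. Every other reward is $1/2$. We subtract $\beta/2$ from all values. After this \emph{centering}, $\top$ and $\bot$ have values $\pm\beta/2$, and all other states have reward zero.

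\paragraph{The Pools.} Let $D$ be the largest integer with $2^{D+3}\le|\Smin|$. Then $2^D>|\Smin|/16$ and $D+1\le\beta$. Pools $0$ and $1$ are complete binary trees of min-states of depth $D$. At an inner node, action $1$ leads to the left child and all other actions lead to the right child. At a leaf $z$, action $a$ stays at $z$ with probability $\gamma$. It moves to $\top$ or $\bot$ with probabilities $(1-\gamma)(1\pm x_{z,a})/2$, respectively. Repeating this action has centered value $\gamma\beta x_{z,a}/(2(1+\gamma))$.

By default all $x_{z,a}=0$, and both roots have centered value $0$. To \emph{lower} a pool at $(z,a)$, set $x_{z,a}=-x$, with $x$ chosen so that the root has centered value $-64\eta$. This means $\gamma^{D+1}\beta x/(2(1+\gamma))=64\eta$, so
\begin{equation}\label{eq:x}
x\le1024\eta/\beta.
\end{equation}

\paragraph{The Layers.} There is a max-state $(t,w)$ for each $0\le t\le T$ and $w\in\{0,1\}^\ell$. Action $1$ encodes the bit $1$, and all other actions encode the bit $0$. Playing bit $b$ at $(t,w)$ leads to a min-state $e=(t,w,b)$, which we call an \emph{edge}. At $e$ the opponent has two options.
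\begin{itemize}
\item Action $1$ \emph{continues} to $(t+1,w\cdot b)$, where $w\cdot b$ drops the first bit of $w$ and appends $b$. If $t=T$, it continues to $\top$.
\item Every other action \emph{exits}. With probability $1/2$ it leads to the root of pool $\lfloor t/\ell\rfloor\bmod2$. With probabilities $(1\pm\phi_e)/4$ it leads to $\top$ or $\bot$, respectively.
\end{itemize}
The layers use $O(k^2\ln^22k)$ states of each player, and the pools use at most $|\Smin|/2$. So the construction fits when $C$ is large. Unused states are absorbing.

\paragraph{The Hidden Path.} A string $\mathbf b=(b_0,\dots,b_{T-1})$ defines a path by $w_0=0^\ell$ and $w_{t+1}=w_t\cdot b_t$. Call the layers $i\ell\le t<(i+1)\ell$ \emph{block $i$}, and let $u_i=(i\ell,w_{i\ell})$ for $0\le i\le R$. Define
\[
\capp(e)=\begin{cases}\lfloor t/\ell\rfloor&\text{if }e=(t,w_t,1-b_t)\text{ with }t<T,\\ R&\text{if }e\text{ leaves }(T,w_T),\\ R+32&\text{otherwise.}\end{cases}
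\]
For an edge $e$ in layer $t$, choose $\phi_e$ so that $\gamma^{2t+2}\beta\phi_e/4=\eta\capp(e)$. Then
\begin{equation}\label{eq:phi}
0\le\phi_e\le16(R+32)\eta/\beta\le1088\,\epsilon/\beta.
\end{equation}
For $c$ small, $x$ and all $\phi_e$ are at most $1/2$. Let $\cG_{\mathbf b}$ be this game with no pool lowered, and let $\cG_{\mathbf b,z,a}$ be the game with one pool lowered at $(z,a)$. Let $\cG_\emptyset$ be the game with all $\phi_e$ and all $x_{z,a}$ zero. These games differ only in their kernels.

\subsubsection{Values on the Ladder}

Multiply centered values by $\gamma^{2t}/\eta$ at the max-states of layer $t$, and by $\gamma^{2t+1}/\eta$ at its edges. In these \emph{scaled} units there is no discounting along the layers. Exiting at $e$ pays $\capp(e)$ if the pool of its block is not lowered. If that pool is lowered, it pays $\capp(e)-32\gamma^{2t+2}$, which lies between $\capp(e)-32$ and $\capp(e)-8$. Continuing to $\top$ pays at least $\beta/(8\eta)\ge R$.

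Let $y_i(\pi)$ be the scaled value of $\pi$ at $u_i$. Let $p_i(\pi)$ be the probability that $\pi$, started at $u_i$, follows the path through all of block $i$ when the opponent continues. Set $p_R=0$. Let $\lambda_i=1$ if pool $i\bmod2$ is lowered, and $\lambda_i=0$ otherwise. The opponent can continue along the path and exit at the first departure, or in layer $T$. Therefore
\begin{equation}\label{eq:rec}
y_i\le p_iy_{i+1}+(1-p_i)(i-8\lambda_i)\quad(i<R),\qquad y_R\le R-8\lambda_R.
\end{equation}
Let $I(\pi)$ be the largest $i$ with $p_i(\pi)>1/2$, if there is one.

\begin{lemma}[The last rung is risky]\label{lem:last}
If $\pi$ is $\epsilon$-optimal in $\cG_{\mathbf b}$, then $I(\pi)$ exists. If $i=I(\pi)$ and pool $(i+1)\bmod2$ is lowered, then $y_i(\pi)<i-1$.
\end{lemma}
\begin{proof}
Backward induction in \eqref{eq:rec} shows that $y_j\le j+1$ whenever $p_j,\dots,p_R$ are all at most $1/2$. In $\cG_{\mathbf b}$, following the path guarantees scaled value $R$ at $u_0$. So an $\epsilon$-optimal strategy has $y_0\ge R-\epsilon/\eta=1+k/2>1$, and $I(\pi)$ exists.

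Now let $i=I(\pi)$ and $\lambda_{i+1}=1$. If $i+1<R$, then
\[
y_{i+1}\le p_{i+1}(i+3)+(1-p_{i+1})(i-7)\le i-2.
\]
If $i+1=R$, the same bound is immediate. Hence $y_i\le p_i(i-2)+(1-p_i)i<i-1$.
\end{proof}

For $i<R$, consider the walk that starts at $u_i$ and follows $\pi$ while the opponent always continues. Let $\rho_i(\pi)$ be the probability that it is on the hidden path in some layer $t$ with $(i+1)\ell\le t<(i+32)\ell$. Say that $\pi$ \emph{misses} $\mathbf b$ if $\rho_i(\pi)\le1/64$ for all $i<R$.

\begin{lemma}[A blind strategy stops at every rung]\label{lem:blind}
Any fixed $\pi$ misses a uniformly random $\mathbf b$ with probability at least $19/20$. If $\pi$ misses $\mathbf b$, $i<R$ and $\lambda_i=0$, then $y_i(\pi)\ge i-1/2$.
\end{lemma}
\begin{proof}
For $t\ge(i+1)\ell$, the word $w_t=(b_{t-\ell},\dots,b_{t-1})$ is uniform and independent of $u_i$. It is therefore independent of the walk. So $\EE\rho_i\le31\ell2^{-\ell}$. By Markov's inequality and a union bound, $\pi$ fails to miss $\mathbf b$ with probability at most $64\cdot31\,R\ell2^{-\ell}\le1/20$.

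For the second claim, consider the opponent's options along the walk from $u_i$. Edges of cap $R+32$, and the final move to $\top$, pay at least $R\ge i$. All other edges leave a state on the path. Those in block $i$ pay exactly $i$, because $\lambda_i=0$. Those in a block $j>i$ pay at least $j-32$, which is at least $i$ when $j\ge i+32$. So every option pays at least $i$, except on an event of probability $\rho_i$, where every option pays at least $i-32$. Even an opponent who foresees the walk cannot push the value below $i-32\rho_i\ge i-1/2$.
\end{proof}

\subsubsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
On $\cG_\emptyset$, the law of $\pi_{n_0}$ does not involve $\mathbf b$. By Lemma~\ref{lem:blind} and averaging, we can fix $\mathbf b$ so that $\pi_{n_0}$ misses $\mathbf b$ with probability at least $19/20$ on $\cG_\emptyset$.

One sample from $\cG_\emptyset$ has KL divergence at most $\max_e\phi_e^2$ from the corresponding sample from $\cG_{\mathbf b}$. By \eqref{eq:phi} and Fact~\ref{fact:kl}, the warm-up has total divergence at most $n_0(1088\epsilon/\beta)^2\le(1088c)^2$. For $c$ small, Pinsker's inequality shows that $\pi_{n_0}$ misses $\mathbf b$ with probability at least $9/10$ on $\cG_{\mathbf b}$.

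On $\cG_{\mathbf b}$, the index $I(\pi_N)$ exists with probability at least $1-\delta\ge9/10$, by Lemma~\ref{lem:last}. So for some $o\in\{0,1\}$, the event
\[
E=\{\pi_{n_0}\text{ misses }\mathbf b,\ \ I(\pi_N)\text{ exists},\ \ I(\pi_N)+1\equiv o\pmod 2\}
\]
has probability at least $2/5$ on $\cG_{\mathbf b}$.

Let $z$ be any leaf of pool $o$ and let $a$ be any action. Suppose $E$ occurs on $\cG_{\mathbf b,z,a}$, and put $i=I(\pi_N)$. Then $\lambda_i=0$ and $\lambda_{i+1}=1$. Lemmas~\ref{lem:last} and~\ref{lem:blind} give $y_i(\pi_{n_0})-y_i(\pi_N)>1/2$. Undoing the scaling,
\[
v^{\pi_{n_0}}(u_i)-v^{\pi_N}(u_i)>\eta/2=\epsilon/k.
\]
This violates the learner's guarantee, so $E$ has probability at most $\delta$ on $\cG_{\mathbf b,z,a}$.

The games $\cG_{\mathbf b}$ and $\cG_{\mathbf b,z,a}$ differ only at $(z,a)$. There the divergence of one sample is $\frac{1-\gamma}2\ln\frac1{1-x^2}\le x^2/\beta$. By Fact~\ref{fact:kl}, and since $\delta\le1/10$,
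\[
\EE_{\cG_{\mathbf b}}[N_{z,a}]\cdot\frac{x^2}\beta\ \ge\ \frac25\ln\frac1\delta-\ln2\ \ge\ \frac1{12}\ln\frac1\delta.
\]
By \eqref{eq:x} we have $x\le2048\epsilon/(k\beta)$, so $\EE_{\cG_{\mathbf b}}[N_{z,a}]=\Omega(k^2\beta^3\epsilon^{-2}\ln(1/\delta))$. Summing over the $2^D|\cA|\ge|\Smin||\cA|/16$ pairs of pool $o$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Apply Theorem~\ref{thm:low} with $k=\Theta(\beta/\ln\beta)$ and $N=\max\{n_0,\lceil N(\epsilon)\rceil\}$. The resulting bound exceeds $c^2\beta^2\epsilon^{-2}\ge n_0$, so it bounds $\lceil N(\epsilon)\rceil$. Theorem~\ref{thm:up} gives the matching upper bound.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AMK} M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning} 91, 2013.
\bibitem{BMS} T. B\"orgers, A. J. Morales, R. Sarin. Expedient and monotone learning rules. \emph{Econometrica} 72, 2004.
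\bibitem{Bousquet} O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, U. Stemmer. Monotone learning. \emph{COLT}, 2022.
\bibitem{CGC} H. S. Chang, R. Givan, E. K. P. Chong. Parallel rollout for online solution of partially observable Markov decision processes. \emph{Discrete Event Dynamic Systems} 14, 2004.
\bibitem{CY} Q. Cui, L. F. Yang. Minimax sample complexity for turn-based stochastic game. \emph{UAI}, 2021. arXiv:2011.14267.
\bibitem{DGL} L. Devroye, L. Gy\"orfi, G. Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem{HMZ} T. D. Hansen, P. B. Miltersen, U. Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. \emph{J. ACM} 60, 2013.
\bibitem{KL} S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem{KCG} E. Kaufmann, O. Capp\'e, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR} 17, 2016.
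\bibitem{LT} S. Lakshmivarahan, M. A. L. Thathachar. Absolutely expedient learning algorithms for stochastic automata. \emph{IEEE Trans. Systems, Man, and Cybernetics} 3, 1973.
\bibitem{LTT} R. Laroche, P. Trichelair, R. Tachet des Combes. Safe policy improvement with baseline bootstrapping. \emph{ICML}, 2019.
\bibitem{Lehmann} E. L. Lehmann. Testing multiparameter hypotheses. \emph{Ann. Math. Statist.} 23, 1952.
\bibitem{Mhammedi} Z. Mhammedi. Risk monotonicity in statistical learning. \emph{NeurIPS}, 2021.
\bibitem{Pestov} V. Pestov. A universally consistent learning rule with a universally monotone error. \emph{JMLR} 23, 2022.
\bibitem{PGC} M. Petrik, M. Ghavamzadeh, Y. Chow. Safe policy improvement by minimizing robust baseline regret. \emph{NeurIPS}, 2016.
\bibitem{PW} J. G. Propp, D. B. Wilson. How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. \emph{J. Algorithms} 27, 1998.
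\bibitem{Sharma} A. Sharma, L. Benac, S. Parbhoo, F. Doshi-Velez. Decision-point guided safe policy improvement. \emph{AISTATS}, 2025. arXiv:2410.09361.
\bibitem{SWWYY} A. Sidford, M. Wang, X. Wu, L. F. Yang, Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. \emph{NeurIPS}, 2018.
\bibitem{SWYY} A. Sidford, M. Wang, L. F. Yang, Y. Ye. Solving discounted stochastic two-player games with near-optimal time and sample complexity. \emph{AISTATS}, 2020. arXiv:1908.11071.
\bibitem{WN} R. M. Wheeler, K. S. Narendra. Decentralized learning in finite Markov chains. \emph{IEEE Trans. Automatic Control} 31, 1986.
\bibitem{Wilson} D. B. Wilson. Generating random spanning trees more quickly than the cover time. \emph{STOC}, 1996.
\bibitem{Ye} Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. \emph{Math. Oper. Res.} 36, 2011.
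\bibitem{ZC} M. Zurek, Y. Chen. Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.
\end{thebibliography}

\end{document}
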